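# On Zero-Rate Distributed Hypothesis Testing beyond Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract:** For positive distributions on fixed finite alphabets, distributed hypothesis testing (DHT) with sublinear communication is solved by sending marginal types, or even one empirical feature mean per node. We show that the resulting exponent formula is false for general data, and we determine the correct one. Two problems are considered: (i) fixed hypotheses on arbitrary standard Borel alphabets; and (ii) alphabets and hypotheses that change with the sample size. For two nodes, we characterize all achievable pairs of positive error exponents in both problems, allowing unlimited interaction and assuming only tail conditions on the likelihood ratio. The first result also covers a broad class of distributions with any number of nodes. The optimal statistics are the limits *in probability* of sums of local features. In particular, zero rate attains the centralized Chernoff exponent exactly when the log-likelihood ratio is such a limit, which can happen even if the hypotheses have identical marginals. Types can be useless while other zero-rate messages attain the centralized exponent, however slowly the alphabet grows.

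**Keywords:** hypothesis testing; distributed system; zero-rate communication; error exponent; general alphabets

## 1. Introduction

In distributed hypothesis testing (DHT), several nodes observe different components of the same $n$ samples, and a decision center must identify the true distribution from their messages [1,2]. The zero-rate regime, in which $o(n)$ bits are sent, has a classical solution. For positive distributions on finite alphabets, the nodes can do no better than to report their marginal types [3–5]. Tong, Xu and Huang [6] showed that the resulting exponent $E^*$ is reached when each of $K$ nodes sends the empirical mean of one feature and the center adds these numbers.

The motivation in [6] is data such as images and audio, but the theory keeps a finite alphabet fixed as $n$ grows. One might expect quantization to extend its formula to all data. This is not so. Suppose that, in each sample, one sensor records a white-noise sequence and another records the same sequence delayed by zero or one step. Let the probability of a delay depend on the hypothesis. The marginals do not depend on the hypothesis, so $E^*=0$. We will see that $O(\log n)$ bits nevertheless attain the exponent of a center that sees all the data.

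This paper finds what replaces $E^*$. First, in Section 4, we solve the problem for fixed hypotheses on arbitrary alphabets. One empirical feature sum per node remains optimal among all interactive zero-rate protocols, provided that the features may depend on $n$. The exponent is an optimum over the closure in probability of the functions $\sum_k f_k(x_k)$. It also has a divergence form, in which equality of marginals is replaced by a stronger quadratic inequality. The main work is the converse in Section 4.2, which extracts local features from an arbitrary protocol by analytic continuation, convex duality and Gaussian rounding. Section 4.3 compares the result with $E^*$.

Second, in Section 5, we let the alphabets and hypotheses vary with $n$. The converse has no constants that depend on the alphabets, so it still applies. Feature means no longer suffice, but one feature sum and one short syndrome per node match the converse in a single round.

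## 2. Problem Formulations

Let $\mathcal X_1,\dots,\mathcal X_K$ be standard Borel spaces, with $K\ge2$. Under $\mathsf H_i$, $i=0,1$, the samples $x^{(1)},\dots,x^{(n)}$ are i.i.d. with law $P_i$ on $\mathcal X=\prod_k\mathcal X_k$. Node $k$ observes their $k$-th components. We write $\mathbb E_i$ for expectation under $P_i$, and logarithms are natural. Throughout, $P_0$ and $P_1$ are mutually absolutely continuous, and

$$\ell\triangleq\log\frac{dP_1}{dP_0},\qquad \mu\triangleq\min\{P_0,P_1\}.\tag{1}$$

The measure $\mu$ has mass at most one and the same null sets as each $P_i$.

In a *$b$-bit protocol*, the nodes write at most $b$ bits in total on a public board, in any number of rounds, using shared and private randomness. The center then decides. A center with its own observations counts as a node and writes its decision. Let $\phi_n$ be the probability of deciding $\mathsf H_1$, as a function of the data. Once the randomness is fixed, the inputs giving any one transcript form a product set $A_1\times\dots\times A_K$ with $A_k\subset\mathcal X_k^n$. Hence $\phi_n$ is an average of sums of at most $2^b$ indicators of product sets.

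Writing $R^n(\phi)\triangleq\int\phi\,dR^{\otimes n}$, the error probabilities are $\alpha_n=P_0^n(\phi_n)$ and $\beta_n=P_1^n(1-\phi_n)$. A pair $(e_0,e_1)\in(0,\infty)^2$ is *achievable* if some protocols with $b_n=o(n)$ bits satisfy

$$\liminf_{n}-\tfrac1n\log\alpha_n\ge e_0,\qquad\liminf_n-\tfrac1n\log\beta_n\ge e_1.\tag{2}$$

The *optimal error exponent* is the supremum of the $e$ for which $(e,e)$ is achievable, with $\sup\varnothing=0$. This is the Bayesian exponent studied in [6].

### 2.1. Fixed Hypotheses on Arbitrary Alphabets

Here $P_0$ and $P_1$ do not depend on $n$. We use two conditions.

**(M)** All moments of $\ell$ are finite under both hypotheses.

**(T)** The nodes can be numbered so that, for each $k\ge2$, there are $p<k$ and a channel from $\mathcal X_p$ to $\mathcal X_k$ with the following property. If $X\sim P_0$ and $\tilde X_k$ is the channel output on input $X_p$, then the law of $(X_1,\dots,X_{k-1},\tilde X_k)$ is absolutely continuous with respect to that of $(X_1,\dots,X_k)$.

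Condition (M) is used only for achievability, and (T) only for the converse. **For two nodes, (T) always holds:** take the conditional law of $X_2$ given $X_1$. For any $K$, it holds if $P_0$ has the same null sets as a product law or as a Markov law on a tree. It also holds for an arbitrary source if each node independently loses each sample with positive probability, since $\tilde X_k$ can then be the erasure symbol.

### 2.2. Hypotheses That Change with the Sample Size

Here $K=2$, and the alphabets and the pair $(P_0,P_1)$ may depend on $n$ in any way, subject to

$$|\ell|\le c\quad\text{for a constant }c\text{ independent of }n.\tag{3}$$

We usually suppress the index $n$ on these objects.

## 3. Related Works

Han [2] introduced zero-rate testing, and Shalaby and Papamarcou [3] proved the converse for its Stein exponent under a positivity condition. The trade-off between the two exponents is due to Han and Kobayashi [4]; see [5] for its optimality among zero-rate schemes. Watanabe [7] attained this trade-off with an additive statistic for two nodes. The work [6] treated $K$ nodes within the type-based class, using a separating hyperplane. Katz, Piantanida and Debbah [8] showed that interaction does not improve the classical zero-rate Stein exponent. Recent extensions concern noisy links [9] and finite-dimensional quantum states [10]. We know of no earlier characterization that allows joint laws singular to the product of their marginals, or arbitrary dependence of the hypotheses on $n$.

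Several of our tools come from other areas. Limits of sums $f(x)+g(y)$ are studied in connection with the Schrödinger problem [11,12]. Their unusual behavior for irrational rotations is known in optimal transport; see [13], which builds on an example of Ambrosio and Pratelli. Reading a shift from the position of a rare marker is an idea used in [14]. Inequality (7) below is a form of the sector condition for Dirichlet forms [15]. Deriving analytic constraints on a protocol from operator norms is in the spirit of Razborov [16]. Our rounding uses correlated sampling [17], in a manner suggested by Raz's odd-cycle strategy [18] and its generalization [19]. The syndrome step is that of Körner and Marton [20].

## 4. Zero-Rate Testing on Arbitrary Alphabets

We begin with the marginal formula. For finite alphabets, it is the exponent of [6].

**Definition 1.** *Let*

$$E^*\triangleq\inf\Big\{\max_{i}D(R_i\|P_i):\ R_0,R_1\text{ have the same marginal on each }\mathcal X_k\Big\}.\tag{4}$$

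**Definition 2** (Separator). *A measurable $h:\mathcal X\to\mathbb R$ is an $(a_0,a_1)$-separator if, for some weight $\lambda\in(0,1)$,*

$$\mathbb E_0e^{\lambda h}\le e^{-a_0},\qquad\mathbb E_1e^{-(1-\lambda)h}\le e^{-a_1}.\tag{5}$$

*For a class $\mathcal F$ of functions, $E(\mathcal F)$ is the supremum of the $a>0$ for which $\mathcal F$ contains an $(a,a)$-separator.*

By Markov's inequality, testing the sign of $\sum_th(x^{(t)})$ then gives the exponents $(a_0,a_1)$.

**Definition 3** (Additive functions). *Let $\mathcal A$ consist of the sums $\sum_kf_k(x_k)$ of bounded measurable features. A cut is a nonempty proper subset $J$ of the nodes, and $\mathcal A_J$ consists of the sums $f(x_J)+g(x_{J^c})$ with $f,g$ bounded and measurable. Put*

$$\rho(h,\mathcal F)\triangleq\inf_{g\in\mathcal F}\int\min\{1,|h-g|\}\,d\mu,\qquad\overline{\mathcal F}\triangleq\{h:\rho(h,\mathcal F)=0\}.\tag{6}$$

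Thus $\overline{\mathcal F}$ is the closure in probability, under either hypothesis.

**Definition 4** (Hidden directions). *Let $\mathcal K_J$ consist of the real signed measures $\Delta$ with $|\Delta|\le\mu$ such that*

$$\Big|\int f(x_J)\,\overline{g(x_{J^c})}\,d\Delta\Big|\le\int|f(x_J)-g(x_{J^c})|^2\,d\mu\tag{7}$$

*for all complex simple functions $f,g$. Let $\mathcal K\triangleq\sum_J\mathcal K_J$, summed over cuts, and $\mathcal N\triangleq\bigcup_{\Lambda>0}\Lambda\mathcal K$.*

Taking $g=1$ and $f=1+\epsilon\mathbb 1_A$ with $\epsilon\to0$, and then exchanging their roles, shows that $\Delta$ has zero mass and zero marginals. Inequality (7) asks for more: it also constrains $\Delta$ on pairs of nonconstant functions that nearly agree.

**Theorem 1.** *Assume (M) and (T). For $e_0,e_1>0$, the following are equivalent:*

1. *$(e_0,e_1)$ is achievable;*
2. *$\overline{\mathcal A}$ contains an $(e_0,e_1)$-separator;*
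3. *no laws $R_0,R_1$ with $R_1-R_0\in\mathcal N$ satisfy both $D(R_0\|P_0)<e_0$ and $D(R_1\|P_1)<e_1$.*

*In particular, the optimal error exponent is*

$$E^\circ\triangleq E(\overline{\mathcal A})=\inf_{R_1-R_0\in\mathcal N}\ \max_iD(R_i\|P_i).\tag{8}$$

Propositions 1–3 below prove the implications $2\Rightarrow1\Rightarrow3\Rightarrow2$. For $a_0,a_1>0$, write $\mathcal B_i\triangleq\{R:D(R\|P_i)\le a_i\}$. We need two elementary facts.

**Lemma 1.** *(a) Suppose that $h$ is bounded, $\int h\,dR\le-1$ on $\mathcal B_0$, and $\int h\,dR\ge1$ on $\mathcal B_1$. Then $sh$ is an $(a_0,a_1)$-separator for some $0<s\le a_0+a_1$.*

*(b) For each $a>0$ there is $\kappa>0$ such that every $(a,a)$-separator satisfies $\kappa\le\lambda\le1-\kappa$ and $\mu(|h|>t)\le2e^{-\kappa t}$ for $t\ge0$. Under (3), $\kappa$ depends only on $a$ and $c$.*

**Proof.** See Appendix A. □

### 4.1. Optimal Feature

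Let $h\in\overline{\mathcal A}$ be an $(e_0,e_1)$-separator. Choose bounded features $f_{k,n}$ with

$$P_i\Big(\big|h-\textstyle\sum_kf_{k,n}\big|>1/n\Big)\le e^{-n^2},\qquad i=0,1.\tag{9}$$

The features may be very large, although their sum is usually moderate. Node $k$ therefore sends only the residue

$$u_k\triangleq\Big\lfloor\sum_{t=1}^nf_{k,n}(x_k^{(t)})\Big\rfloor\bmod q_n,\tag{10}$$

where $q_n$ is odd. The center takes the representative of $\sum_ku_k$ modulo $q_n$ nearest to zero, and decides $\mathsf H_1$ if it is positive.

**Proposition 1.** *Under (M), this scheme achieves $(e_0,e_1)$ with $\log q_n=o(n)$. If $\ell$ has exponential tails under both hypotheses, then $O(\log n)$ bits suffice.*

**Proof.** See Appendix B. □

### 4.2. Geometric Structure and the Converse

The reason for Definition 4 is that a protocol remains bounded when the source is moved by a *complex* multiple of a hidden direction.

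**Lemma 2.** *Let $R\ge\eta\mu$ be a probability measure, where $\eta>0$. Let $\Delta\in\mathcal K_J$, and let $\phi_n$ come from a $b$-bit protocol. Then the polynomial $\Phi(z)=(R+z\Delta)^n(\phi_n)$ satisfies $|\Phi(z)|\le2^b$ for all complex $z$ with $|z|\le\eta/2$.*

It follows that an exponentially small decision probability stays exponentially small along hidden directions. This gives the next result, which is stated for both problems.

**Proposition 2.** *Let the mutually absolutely continuous pair $(P_0,P_1)$ depend on $n$ in any way, with $K$ fixed. Suppose that $(e_0,e_1)$ is achievable, and fix $0<a_i<e_i$ and $\Lambda>0$. Then, for all sufficiently large $n$,*

$$(\mathcal B_1-\mathcal B_0)\cap\Lambda\mathcal K=\varnothing.\tag{11}$$

**Proof of Lemma 2 and Proposition 2.** See Appendix C. □

We next separate the two sets in (11) by a hyperplane and round its normal to a sum of local features. For $h\in L^1(\mu)$, define the seminorm $\|h\|_J\triangleq\sup_{\Delta\in\mathcal K_J}\int h\,d\Delta$.

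**Lemma 3.** *(a) If (11) holds, there is a bounded $(a_0,a_1)$-separator $h$ with $\|h\|_J\le2(a_0+a_1)/\Lambda$ for every cut $J$.*

*(b) Every $h\in L^1(\mu)$ satisfies*

$$\rho(h,\mathcal A_J)\le4\sqrt{\|h\|_J}.\tag{12}$$

**Proof.** See Appendix D. □

**Proposition 3.** *For a fixed pair, statement 3 of Theorem 1 implies that $\bigcap_J\overline{\mathcal A_J}$ contains an $(e_0,e_1)$-separator. Under (T), this intersection equals $\overline{\mathcal A}$.*

**Proof.** See Appendix E. □

This completes the proof of Theorem 1.

### 4.3. Comparison with the Marginal and Centralized Exponents

Let $C\triangleq-\min_{0\le\lambda\le1}\log\mathbb E_0e^{\lambda\ell}$ be the Chernoff information, which is the centralized exponent.

**Corollary 1.** *Under (M) and (T), $E^\circ=C$ if and only if $\ell\in\overline{\mathcal A}$.*

The marginal formula is what one obtains by omitting the closure in (8).

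**Proposition 4.** *For every pair, $E^*=E(\mathcal A)$. For $K=2$, we have $E(\overline{\mathcal A})=E^*$ in either of the following cases:*

*(a) $P_0$ is absolutely continuous with respect to the product of its marginals;*

*(b) the maximal correlation of $X_1$ and $X_2$ under $P_0$ is less than one.*

In general, the closure matters. Let $T$ be an invertible, aperiodic, measure-preserving map of $(\mathcal X_1,\nu)$. Examples are an irrational rotation of the circle and the time shift of a two-sided white-noise sequence. Let

$$X_1\sim\nu,\qquad X_2=T^SX_1,\tag{13}$$

where, under $\mathsf H_i$, the delay $S$ is independent of $X_1$ and has a positive law $\pi_i$ on $\{0,\dots,d\}$. Both marginals equal $\nu$ under both hypotheses, so $E^*=0$.

**Proposition 5.** *For (13), a positive pair $(e_0,e_1)$ is achievable if and only if some affine function of $S$ is an $(e_0,e_1)$-separator. If $d=1$ and $\pi_0\ne\pi_1$, then $E^\circ=C>0$.*

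**Proof of Corollary 1 and Propositions 4 and 5.** See Appendix F. □

In this model, zero-rate communication is therefore worth exactly as much as knowing the empirical mean of the delays.

## 5. Zero-Rate Testing with Growing Alphabets

We now turn to the problem of Section 2.2. The class $\mathcal A$, the distance $\rho$ and the notion of separator refer to the $n$-th pair of hypotheses.

**Theorem 2.** *Let $K=2$ and assume (3). A positive pair $(e_0,e_1)$ is achievable if and only if there are $(e_0-o(1),e_1-o(1))$-separators $h_n$ with $\rho(h_n,\mathcal A)\to0$. In that case, one deterministic message from each node suffices. The optimal error exponent is*

$$\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ E\big(\{h:\rho(h,\mathcal A)\le\epsilon\}\big).\tag{14}$$

### 5.1. The Coding Strategy

The approximation may now improve arbitrarily slowly, so (9) is unavailable. A small fraction of the samples can then dominate the feature sums. The code below locates large contributions and limits their size.

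Write $h=h_n$. By Lemma 1(b) and (3), there is a fixed $\kappa>0$ such that, for large $n$,

$$P_i(|h|>t)\le2e^ce^{-\kappa t}.\tag{15}$$

Choose $s=f_1(x_1)+f_2(x_2)$ and $\epsilon=\epsilon_n\to0$, with $\epsilon\ge1/n$, such that $P_i(|h-s|>\epsilon)\le\epsilon$ for both $i$. Fix an odd prime $q$ with $\kappa(q-3)\ge6$, and put

$$L\triangleq\tfrac14\log(1/\epsilon),\qquad\delta\triangleq(\log L)^{-1/2}.$$

For an offset $\tau\in[0,L)$, define integers $A_k$ and remainders $r_k\in[0,L)$ by

$$\tau+f_1=LA_1+r_1,\qquad\tau-f_2=LA_2+r_2.\tag{16}$$

Then $s=L(A_1-A_2)+r_1-r_2$. At each point $x$, a uniform offset gives $A_1\neq A_2$ with probability $\min\{1,|s|/L\}$. By (15), we can thus fix $\tau$ so that

$$p\triangleq(P_0+P_1)(A_1\ne A_2)=O(1/L).\tag{17}$$

By the Gilbert–Varshamov bound, there is a matrix $G$ over $\mathbb F_q$ with $n$ columns and at most $1+\log_q\sum_{j\le2\delta n}\binom nj(q-1)^j=o(n)$ rows, whose kernel contains no nonzero vector of weight at most $2\delta n$. Node $k$ sends

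$$G\,\big(A_k(x_k^{(t)})\big)_{t\le n}\bmod q\qquad\text{and}\qquad\Big\lfloor\sum_tr_k(x_k^{(t)})\Big\rfloor.\tag{18}$$

These messages have $o(n)$ bits.

### 5.2. Decision Rule and Achievable Exponents

Let $w$ be the representative of $A_1-A_2$ modulo $q$ nearest to zero. The difference of the syndromes determines $(w(x^{(t)}))_{t\le n}$ whenever this vector has weight at most $\delta n$. The center can then estimate, with error at most one, the sum over the samples of

$$g\triangleq r_1-r_2+L\operatorname{sgn}(w).\tag{19}$$

It decides $\mathsf H_1$ if the estimate is positive. If no vector of weight at most $\delta n$ matches the syndrome, it decides arbitrarily.

**Proposition 6.** *This rule achieves $(e_0,e_1)$.*

**Proof.** See Appendix G. □

### 5.3. The Converse Result

Suppose that $(e_0,e_1)$ is achievable, and fix $0<a_i<e_i$ and $\Lambda>0$. For large $n$, Proposition 2 and Lemma 3 give an $(a_0,a_1)$-separator $h_n$ with

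$$\rho(h_n,\mathcal A)\le4\sqrt{2(a_0+a_1)/\Lambda}.$$

Letting $a_i\uparrow e_i$ and $\Lambda\to\infty$ slowly enough proves the converse. The same diagonal choice turns the characterization into (14). This proves Theorem 2.

**Corollary 2.** *Let $m=m_n\to\infty$ with $m\log n=o(n)$. Let $X_1$ be uniform on $\mathbb Z_m$ and $X_2=X_1+S$, where $S$ is independent of $X_1$ and Bernoulli with parameter $\theta_i$ under $\mathsf H_i$. Suppose that $\theta_0\ne\theta_1$ are fixed in $(0,1)$. Then the optimal zero-rate exponent is the centralized exponent $C>0$, whereas every test based on the marginal types has $\alpha_n+\beta_n\ge e^{-o(n)}$.*

**Proof.** See Appendix H. □

## 6. Discussion

The gap between $E^*$ and $E^\circ$ comes from the mode of approximation. A sum of bounded features has the same mean under any two laws with the same marginals. It can still agree with an informative statistic on nearly all samples, with rare large values restoring the mean. In Section 4, these values are made too rare to occur. In Section 5, they occur but are cheap to correct. The converse shows that interaction offers no further gain.

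Some cases remain open. For $K\ge3$ without (T), our proofs under (M) place the optimal exponent between $E(\overline{\mathcal A})$ and $E(\bigcap_J\overline{\mathcal A_J})$, but do not determine it. We have not characterized the Stein endpoint $e_0=0$ or treated hypotheses with different null sets. We also make no claim that the optimal features can be computed efficiently.

## 7. Conclusions

We characterized the positive error exponents of two-node zero-rate DHT for arbitrary alphabets, both for fixed hypotheses and for hypotheses that vary with the sample size. The fixed case extends to any number of nodes under (T). The classical marginal formula holds for two nodes with a joint density or with maximal correlation below one, and it fails in general. In both problems, the optimum is determined by the statistics that sums of local features approximate in probability, and one round of communication attains it.

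## Appendix A. Proof of Lemma 1

(a) Put $\psi(s)=\log\mathbb E_0e^{sh}$. Since $P_0\in\mathcal B_0$, we have $\psi'(0)\le-1$. If $\psi'\le-1$ on $[0,a_0]$, then $\psi(a_0)\le-a_0$. Otherwise, some $s\in(0,a_0]$ has $-1<\psi'(s)<0$. The law $e^{sh-\psi(s)}P_0$ gives $h$ the mean $\psi'(s)$, so it lies outside $\mathcal B_0$. Its divergence $s\psi'(s)-\psi(s)$ thus exceeds $a_0$, and $\psi(s)<-a_0$.

In either case, $\mathbb E_0e^{s_0h}\le e^{-a_0}$ for some $s_0\in(0,a_0]$. Likewise, $\mathbb E_1e^{-s_1h}\le e^{-a_1}$ for some $s_1\in(0,a_1]$. Take $s=s_0+s_1$ and $\lambda=s_0/s$.

(b) By Markov's inequality, $B=\{h\le-a/(2\lambda)\}$ has $P_0(B)\ge1-e^{-a/2}$. Absolute continuity gives $P_1(B)\ge\gamma$, where $\gamma>0$ depends only on $a$ and the pair. Under (3), one can take $\gamma=e^{-c}(1-e^{-a/2})$. Now

$$1\ge\mathbb E_1e^{-(1-\lambda)h}\ge\gamma\,e^{(1-\lambda)a/(2\lambda)},$$

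which bounds $\lambda$ away from zero. The bound on $1-\lambda$ is symmetric. Finally, $\mu(|h|>t)\le P_0(h>t)+P_1(h<-t)\le2e^{-\kappa t}$.

## Appendix B. Proof of Proposition 1

On $\{|\ell|\le s\}$ we have $P_i\le e^s\mu$. Lemma 1(b) therefore gives

$$P_i(|h|>t)\le P_i(|\ell|>\kappa t/2)+2e^{-\kappa t/2}.$$

Under (M), this decays faster than every power of $t$. Hence there are integers $L_n\ge1$ with $\log L_n=o(n)$ and $\frac1n\log P_i(|h|>L_n)\to-\infty$. With exponential tails, $L_n=n^2$ works. Set $q_n=2(nL_n+K+1)+1$.

Outside an event of superexponentially small probability, every sample satisfies $|h|\le L_n$ and $|h-\sum_kf_{k,n}|\le1/n$. The sum of the $K$ integers in (10), before reduction, is then within $K+1$ of $\sum_th(x^{(t)})$. Its absolute value is below $q_n/2$, so the center recovers it. By (5), the remaining error probability under $\mathsf H_i$ is at most $e^{K+1-ne_i}$.

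## Appendix C. Proofs of Lemma 2 and Proposition 2

**Proof of Lemma 2.** Put $R_z=R+z\Delta$. For simple $f(x_J)$ and $g(x_{J^c})$, with norms in $L^2(R)$, (7) gives

$$\begin{aligned}\operatorname{Re}\int f\bar g\,dR_z&\le\tfrac12\|f\|^2+\tfrac12\|g\|^2-\tfrac12\int|f-g|^2dR+|z|\int|f-g|^2d\mu\\&\le\tfrac12\|f\|^2+\tfrac12\|g\|^2.\end{aligned}$$

Rescaling $f,g$ and changing the phase of $f$ yields $|\int f\bar g\,dR_z|\le\|f\|\|g\|$. This form thus defines a contraction between the $L^2$ spaces of the two marginals of $R$, and its $n$-th tensor power is again a contraction.

The tensor power represents integration against $R_z^{\otimes n}$. Indeed, the two forms agree on products of single-sample functions, and both are continuous because $|R_z|\le2R$. Applying this to indicators gives $|R_z^{\otimes n}(A_1\times\dots\times A_K)|\le1$. Sum over transcripts and average over the randomness. □

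**Proof of Proposition 2.** Suppose that (11) fails for infinitely many $n$, and restrict attention to these $n$. Call a sequence of laws $R=R_n$ *negligible* if $\limsup\frac1n\log R^n(\phi_n)<0$. All constants below are independent of $n$.

*Step 1: propagation.* We claim that if $R\ge\eta\mu$ is negligible, $\Delta=\Delta_n\in\mathcal K_J$, and $t\in(0,\eta/2)$ is fixed, then $R+t\Delta$ is negligible.

Choose $\gamma\in(0,1/4)$ with $\Phi(0)\le e^{-2\gamma n}$ for large $n$. For real $s$ with $|s|\le\gamma\eta$, we have $0\le R+s\Delta\le(1+\gamma)R$. Hence $|\Phi|\le e^{-\gamma n}$ on $I=[-\gamma\eta,\gamma\eta]$. This proves the claim if $t\in I$.

Otherwise, let $\omega$ be the harmonic function on $\{|z|<\eta/2\}\setminus I$ with boundary values $1$ on $I$ and $0$ on the circle. It is positive and independent of $n$. Lemma 2 and the maximum principle for $\log|\Phi|$ (the two-constants theorem [21]) give

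$$\log|\Phi(t)|\le-\gamma n\,\omega(t)+b_n\log2.$$

The claim follows since $b_n=o(n)$.

*Step 2: regularization.* Take $R_i\in\mathcal B_i$ with $R_1-R_0\in\Lambda\mathcal K$. Then $|R_1-R_0|\le M\mu$ for $M=2^K\Lambda$. For $L>M+1$, put $W=(R_0-L\mu)^+$ and $v=W(\mathcal X)$. For both $i$,

$$W\le(R_i-(L-M)\mu)^+\le R_i,\qquad R_i-W\le(L+M)\mu.$$

Split $\mathcal X$ into a set on which $\mu=P_0$ and a set on which $\mu=P_1$. Since $\int\log^+(dR_i/dP_i)\,dR_i\le a_i+1$, we obtain

$$v\le\sum_iR_i\Big(\frac{dR_i}{dP_i}>L-M\Big)\le\frac{a_0+a_1+2}{\log(L-M)}.$$

Take $L$ large enough that $v\le1/2$. With $m=\mu(\mathcal X)$ and $\eta\in(0,1)$, define probability measures

$$R_i'=(1-\eta m)\frac{R_i-W}{1-v}+\eta\mu.$$

For a mixture $Q=\sum_jp_jQ_j$, we have $\sum_jp_jD(Q_j\|P)\le D(Q\|P)+H(p)$, where $H$ is entropy. Apply this to $R_i=(R_i-W)+W$. Convexity and $D(\mu/m\,\|P_i)\le\log(1/m)$ then give

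$$D(R_i'\|P_i)\le\frac{a_i+H(v,1-v)}{1-v}+\eta.$$

Fix $L$ large and $\eta$ small so that this is at most a constant $a_i'<e_i$. With $L'=2(L+M)+1$, we also have

$$\eta\mu\le R_i'\le L'P_i,\qquad R_1'-R_0'=2\Lambda\sum_J\Delta_J\quad\text{for some }\Delta_J\in\mathcal K_J.\tag{A1}$$

The last identity uses $(1-\eta m)/(1-v)\le2$ and the fact that each $\mathcal K_J$ is convex and contains zero.

*Step 3: the endpoints.* Let $r=dR_0'/dP_0\le L'$. Taylor's theorem gives $\mathbb E_0r^{1+s}\le1+sa_0'+C's^2$ for $0<s\le1$, where $C'$ depends only on $L'$. By Hölder's inequality,

$$(R_0')^n(\phi_n)\le\alpha_n^{s/(1+s)}\big(\mathbb E_0r^{1+s}\big)^{n/(1+s)}.$$

Choosing $s$ with $a_0'+C's<e_0$ shows that $R_0'$ is negligible. The same argument under $\mathsf H_1$ gives $(R_1')^n(\phi_n)\to1$.

*Step 4: joining the endpoints.* Fix an integer $N>8M/\eta$. Move from $R_0'$ to $R_1'$ in $N$ rounds, in each of which the measures $(2\Lambda/N)\Delta_J$ are added one at a time. Each round starts on the segment between $R_0'$ and $R_1'$, so every law visited dominates $\eta\mu/2$. Each step has size $2\Lambda/N<\eta/4$, and the number of steps is fixed. Step 1, with $\eta/2$ in place of $\eta$, now shows that $R_1'$ is negligible. This contradicts Step 3. □

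## Appendix D. Proof of Lemma 3

(a) Identify the finite signed measures absolutely continuous with respect to $\mu$ with $L^1(\mu)$. This space is isometric to each $L^1(P_i)$. The set $\mathcal B_i$ is convex and closed, and its densities with respect to $P_i$ are uniformly integrable. It is therefore weakly compact by the Dunford–Pettis theorem. Each $\mathcal K_J$ is also convex, symmetric and weakly compact.

By (11) and strict separation, some bounded $h$ satisfies

$$\min_{\mathcal B_1}\int h\,dR-\max_{\mathcal B_0}\int h\,dR>\Lambda\sum_J\|h\|_J.$$

Adding a constant to $h$ does not change the seminorms. Shift and rescale so that the minimum is $1$ and the maximum is $-1$. Then $\|h\|_J\le2/\Lambda$, and Lemma 1(a) applies.

(b) Let $\mathcal G$ be the convex hull of the unit ball of $L^1(\mu)$ and all functions $\operatorname{Re}(zf\bar g)$, where $|z|=1$ and $f(x_J),g(x_{J^c})$ are simple with $\int|f-g|^2d\mu\le1$. By homogeneity, the polar of $\mathcal G$ is $\mathcal K_J$. If $\epsilon>\|h\|_J$, the bipolar theorem puts $h/\epsilon$ in the $L^1$ closure of $\mathcal G$. Thus

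$$h=\epsilon\sum_{j=1}^mp_j\operatorname{Re}(z_jf_j\bar g_j)+r,\qquad p_j\ge0,\quad\sum_jp_j\le1,\quad\|r\|_{L^1(\mu)}\le2\epsilon.$$

Regard $\xi(x_J)=(\sqrt{\epsilon p_j}f_j)_j$ and $\zeta(x_{J^c})=(\sqrt{\epsilon p_j}g_j)_j$ as vectors in $\mathbb R^{2m}$. Coordinatewise multiplication by $(z_j)$ is an orthogonal map $U$, and

$$h=\langle U\xi,\zeta\rangle+r,\qquad\int\|\xi-\zeta\|^2d\mu\le\epsilon.\tag{A2}$$

Let $V$ be the finite set of values of $\xi$ and $\zeta$. There are jointly distributed vectors $Z_v\sim N(v,I)$, $v\in V$, such that

$$\Pr(Z_v\ne Z_{v'})\le\|v-v'\|.\tag{A3}$$

To construct them, let $\nu$ be the average of these Gaussian laws, and let $\varphi_v\le|V|$ be their densities with respect to $\nu$. Draw i.i.d. pairs $(Y_j,t_j)$ from $\nu\times\mathrm{Unif}[0,|V|]$, and let $Z_v$ be the first $Y_j$ with $t_j\le\varphi_v(Y_j)$. The first pair accepted by either $v$ or $v'$ is accepted by both with probability $(1-d)/(1+d)\ge1-2d$. Here $d\le\|v-v'\|/2$ is the total variation distance between the two Gaussians. This proves (A3).

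Define the random simple functions

$$f(x_J)=\langle U(\xi-Z_\xi),\xi\rangle,\qquad g(x_{J^c})=\langle UZ_\zeta,\zeta\rangle.$$

On the event $Z_\xi=Z_\zeta$,

$$\langle U\xi,\zeta\rangle-f-g=\langle U(\xi-Z_\xi),\zeta-\xi\rangle.$$

For fixed $x$, the right side is, unconditionally, a centered Gaussian with standard deviation $\|\xi-\zeta\|$. Together with (A3), this gives

$$\mathbb E\min\{1,|\langle U\xi,\zeta\rangle-f-g|\}\le2\|\xi-\zeta\|.$$

Integrate against $\mu$ and use (A2). Some realization of $(Z_v)$ then shows that $\rho(h,\mathcal A_J)\le2\sqrt\epsilon+2\epsilon$. Since $\rho\le1$, letting $\epsilon\downarrow\|h\|_J$ proves (12).

## Appendix E. Proof of Proposition 3

Statement 3 gives (11) with $a_i=je_i/(j+1)$ and $\Lambda=j$, for every $j\ge1$. Let $h_j$ be the separators from Lemma 3(a), with weights $\lambda_j$. By Lemma 1(b), they are bounded in $L^2(\mu)$. Along a subsequence, $h_j\to h$ weakly in $L^2(\mu)$ and $\lambda_j\to\lambda\in(0,1)$.

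For each $s$, the set $\{g\in L^2(\mu):\mathbb E_ie^g\le s\}$ is convex, and it is closed by Fatou's lemma. It is thus weakly closed, so $h$ is an $(e_0,e_1)$-separator. For $\Delta\in\mathcal K_J$, we have $\int h\,d\Delta=\lim_j\int h_j\,d\Delta=0$. Lemma 3(b) gives $h\in\overline{\mathcal A_J}$ for every cut.

Clearly $\overline{\mathcal A}\subset\bigcap_J\overline{\mathcal A_J}$. We prove the reverse inclusion under (T) by induction on $K$. The case $K=2$ is the definition. Let $h$ lie in the intersection. For each cut, choose a sequence in $\mathcal A_J$ converging to $h$ outside a null set $B$, which we take to be the same for all cuts.

Write $x'=(x_1,\dots,x_{K-1})$. Represent the channel in (T) as $\tilde X_K=\sigma(X_p,\omega)$, with $\sigma$ measurable and $\omega$ independent and uniform on $[0,1]$. By (T), $(X',\tilde X_K)\notin B$ almost surely. By Fubini's theorem, we can fix $\omega$ so that, omitting it from the notation, $(x',\sigma(x_p))\notin B$ for almost every $x'$. Put $h'(x')=h(x',\sigma(x_p))$.

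Extend any cut of the first $K-1$ nodes by putting node $K$ on the side of $p$. Substituting $x_K=\sigma(x_p)$ in the corresponding sequence shows that $h'$ is a limit of sums across the original cut. By induction, $h'$ is a limit in probability of sums of single-node features. Finally, let $f_j(x_K)+g_j(x')$ be the sequence for the cut $\{K\}$. Almost surely,

$$h(x)-h'(x')=\lim_j\big[f_j(x_K)-f_j(\sigma(x_p))\big].$$

Hence $h-h'$, and therefore $h$, belongs to $\overline{\mathcal A}$.

## Appendix F. Proofs for Section 4.3

**Proof of Corollary 1.** We may assume $P_0\ne P_1$. Let $p_i=dP_i/d\mu$. For an $(a,a)$-separator $h$, Hölder's inequality gives

$$e^{-C}\le\int(p_0e^{\lambda h})^{1-\lambda}(p_1e^{-(1-\lambda)h})^\lambda\,d\mu\le e^{-a}.\tag{A4}$$

Thus $E^\circ\le C$. The minimum defining $C$ is attained in $(0,1)$, so $\ell$ is a $(C,C)$-separator. This proves sufficiency. Conversely, if $E^\circ=C$, then statement 3 of Theorem 1 holds for $(C,C)$. Some $h\in\overline{\mathcal A}$ is therefore a $(C,C)$-separator. Equality in Hölder's inequality in (A4) forces $h-\ell$ to be constant. □

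**Proof of Proposition 4.** Let $h\in\mathcal A$ be an $(a,a)$-separator. Laws $R_0,R_1$ with equal marginals give it a common mean $m$. The variational formula for divergence yields $D(R_0\|P_0)\ge a+\lambda m$ and $D(R_1\|P_1)\ge a-(1-\lambda)m$. Thus $E^*\ge E(\mathcal A)$.

If $0<a_0=a_1<E^*$, the image of $\mathcal B_1-\mathcal B_0$ under the map to its $K$ marginals is convex, weakly compact, and does not contain zero. Separating it from zero gives a function in $\mathcal A$ which, after a shift and rescaling, satisfies the hypothesis of Lemma 1(a). Hence $E(\mathcal A)=E^*$.

Now let $K=2$, and suppose $f_j(x)+g_j(y)\to h(x,y)$ almost surely. We show in each case that $h=f+g$ for some measurable, possibly unbounded, $f(x)$ and $g(y)$.

(a) This argument is standard; compare [11,12]. Let $\Gamma_x$ be the set of $y$ for which $f_j(x)+g_j(y)$ has a finite limit. For almost every $x$, it has positive marginal probability. Call $x,x'$ equivalent if $f_j(x)-f_j(x')$ has a finite limit. Equivalent points have the same set $\Gamma_x$, and inequivalent points have disjoint sets. Hence countably many classes, with representatives $x_r$, cover almost every $x$. Define $f(x)=\lim_j[f_j(x)-f_j(x_r)]$ on the class of $x_r$, and $g(y)=\lim_j[g_j(y)+f_j(x_r)]$ on $\Gamma_{x_r}$.

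(b) If the maximal correlation is $r<1$, then, for real functions $u,v$ and real $t$,

$$\mathbb E_0\big|e^{\mathrm itu(X_1)}-e^{-\mathrm itv(X_2)}\big|^2\ge(1-r)\big(1-|\mathbb E_0e^{\mathrm itu(X_1)}|^2\big).$$

Take $u=f_j-f_{j'}$ and $v=g_j-g_{j'}$. The left side tends to zero as $j,j'\to\infty$. By Lévy's continuity theorem, $f_j(X_1)-f_j(X_1')$ is Cauchy in probability, where $X_1'$ is an independent copy. Along a subsequence, and for a suitable fixed $x'$, the functions $f_j-f_j(x')$ converge almost surely. Then so do $g_j+f_j(x')$.

In both cases, clip $f$ and $g$ to $[-L,L]$. Their clipped sum lies between $0$ and $h$ and converges to $h$ as $L\to\infty$. Dominated convergence in (5) proves $E(\overline{\mathcal A})=E(\mathcal A)$. □

**Proof of Proposition 5.** By aperiodicity, $S$ is almost surely a function of $(X_1,X_2)$. The function $\ell=\log(\pi_1(S)/\pi_0(S))$ is bounded, so Theorem 1 applies.

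Rokhlin's lemma [22] gives, for each $m$, a set $B$ such that $B,TB,\dots,T^{m-1}B$ are disjoint and have total measure at least $1-1/m$. Let $u=j$ on $T^jB$ and $u=0$ elsewhere. Then $u(X_2)-u(X_1)=S$ with probability at least $1-(d+1)/m$. Every affine function of $S$ thus lies in $\overline{\mathcal A}$.

Conversely, let $h\in\overline{\mathcal A}$ be a separator, and put $h_s(x)=h(x,T^sx)$. For an additive function, $h_{s+1}(x)-h_s(Tx)$ does not depend on $s\in\{0,\dots,d-1\}$. This property passes to limits in probability. Each $h_s$ is integrable by Lemma 1(b), so $\bar h(s)=\int h_s\,d\nu$ is affine. By Jensen's inequality, $\bar h(S)$ also satisfies (5). When $d=1$, $\ell$ itself is affine in $S$. □

## Appendix G. Proof of Proposition 6

We always have $|g|<2L$. Call a point *good* if $|h-s|\le\epsilon$ and $|h|\le(q-3)L/2$. By (15), the other points have probability at most $\epsilon+2e^ce^{-3L}$ under either hypothesis.

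At a good point, for large $n$, we have $|s|\le(q-1)L/2$, so $w=A_1-A_2$. Then $g=s$ if $w=0$, and otherwise $g$ lies between $0$ and $s$. Consequently, $e^{\lambda g}\le e^{\lambda s}+\mathbb 1\{w\ne0\}$, where $\lambda$ is the weight of $h$. Since $\epsilon=e^{-4L}$,

$$\mathbb E_0e^{\lambda g}\le e^\epsilon\,\mathbb E_0e^{\lambda h}+p+e^{2L}\big(\epsilon+2e^ce^{-3L}\big)\le e^{-e_0}+o(1).$$

In the same way, $\mathbb E_1e^{-(1-\lambda)g}\le e^{-e_1}+o(1)$.

The vector $(w(x^{(t)}))_t$ has weight greater than $\delta n$ with probability at most $2^np^{\delta n}$. This is superexponentially small, since $\delta\log(1/p)\to\infty$ by (17). Otherwise, the center knows $\sum_tg(x^{(t)})$ to within one. Markov's inequality bounds the remaining error probability under $\mathsf H_i$ by $e\,(e^{-e_i}+o(1))^n$.

## Appendix H. Proof of Corollary 2

Represent $\mathbb Z_m$ by $\{0,\dots,m-1\}$. Then $S=X_2-X_1$ as integers, except with probability at most $1/m$. The $(C,C)$-separator $\ell$ is affine in $S$, so $\rho(\ell,\mathcal A)\to0$. Theorem 2 and (A4) give the first claim.

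Put $N=\lfloor n/m\rfloor$, and form a joint type $R_i$ as follows. For each $x$, take $\lfloor N\theta_i\rfloor$ samples equal to $(x,x+1)$ and $N-\lfloor N\theta_i\rfloor$ samples equal to $(x,x)$. Add one further sample $(x,x)$ for each $x<n-Nm$.

The types $R_0$ and $R_1$ have the same marginals, and $R_i/P_i\to1$ uniformly on the support. Under $\mathsf H_i$, the type $R_i$ occurs with probability at least $(n+1)^{-2m}e^{-nD(R_i\|P_i)}=e^{-o(n)}$. A test based on the marginal types treats these two events identically, so it errs on one of them with conditional probability at least $1/2$.
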